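# How Much Weight Does the Latest Gradient Need? SAG, SAGA and SAAG-I under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

SAG, SAGA and SAAG-I store one gradient per mini-batch. They differ only in the weight $\theta$ of the latest gradient and the weight $\beta$ of the stored gradient that it replaces. This paper asks which weights allow steps of order $1/L$ when the $m$ mini-batches are sampled without replacement. We consider convex $L$-smooth mini-batch losses, weights $0\le\beta\le\theta\le1$, a fresh random order in every epoch, and updates of all coordinates together. If $\theta(\theta+\beta)$ exceeds $1/48$ by a fixed margin, every step up to $c/L$ is stable, where $c$ depends only on that margin. If $\theta(\theta+\beta)\le1/61$ and $m$ is large, every step of at least $7.03/(mL)$ diverges on some scalar quadratic. As a consequence, unmodified SAGA with random reshuffling solves $\mu$-strongly convex problems with $O((m+L/\mu)\log(1/\epsilon))$ gradient evaluations, as it does with independent sampling. On such problems SAAG-I converges linearly to a noise neighbourhood of the solution, while SAG belongs to the divergent range for large $m$.

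**Keywords:** Random reshuffling, variance reduction, SAG, SAGA, SAAG, step size.

## 1. Introduction

Large training sets are usually split into mini-batches, each of which is read once per epoch. The analysis of stochastic methods, however, usually assumes independent sampling. The difference matters for methods that store gradients, because the sampling rule determines how old those gradients are.

This paper considers the empirical risk minimization problem

$$\min_{w\in\mathbb R^p} f(w),\qquad f(w)=\frac1m\sum_{i=1}^m f_i(w),\tag{1}$$

where $f_i$ is the average loss on the $i$-th of $m\ge2$ fixed mini-batches, including any regularizer. Each $f_i$ is convex and has an $L$-Lipschitz gradient. We assume that $f$ has a minimizer $w^*$, and write

$$f^*=f(w^*),\qquad \sigma^2=\frac1m\sum_i\|\nabla f_i(w^*)\|^2 .$$

### 1.1. Motivation

Chauhan, Dahiya and Sharma (2017) observed that SAG and SAGA differ only in their weights, and proposed SAAG-I on the intuition that the latest gradient deserves more weight than old ones. Their framework samples mini-batches without replacement, and their experiments include the step $1/L$. Their theorem concerns a different method, SAAG-II, with replacement.

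Their intuition suggests a precise question: *how much weight does the latest gradient need for a step of order $1/L$ to survive sampling without replacement?*

With such a step, the stored gradients act as a strong force that is delayed by about one epoch. This force creates oscillations, and the latest gradient damps them. We show that the weight needed is an absolute constant, and we locate it within a narrow interval.

### 1.2. Sampling Framework

We use the mini-batch setting of Chauhan et al. (2017) with one block of coordinates. Every epoch visits the mini-batches in a uniformly random order, independent of earlier epochs. This rule is called random reshuffling.

### 1.3. Brief Literature Review

With independent sampling, SAG (Schmidt et al., 2017) and SAGA (Defazio et al., 2014) need $O((m+L/\mu)\log(1/\epsilon))$ gradients on $\mu$-strongly convex problems. Morin and Giselsson (2019) interpolate between them by a variable weight, which is the case $\theta=\beta$ below. The follow-up paper on SAAG methods (Chauhan et al., 2019) analyses a snapshot variant and leaves its stored-gradient variant open.

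Without replacement, the known guarantees are weaker. Arguments based on bounded delays cover SAG with steps of order $1/(mL)$ (Vanli et al., 2018). Ying et al. (2020) proved linear convergence of reshuffled SAGA with steps of order $\mu/(mL^2)$. Huang et al. (2021) and Malinovsky et al. (2023) analysed variants of Finito and SVRG. The best bound that we know for a stored-gradient method on general smooth strongly convex losses under reshuffling is $O(m(L/\mu)\log(1/\epsilon))$.

Large steps have been analysed for plain reshuffled SGD (Nagaraj et al., 2019; Mishchenko et al., 2020; Liu, 2026), and for SVRG on least squares with few samples drawn (Shamir, 2016). These arguments do not include the feedback from a table of stored gradients.

Our proof adapts three known ideas:

- exchanging two samples, from Hardt et al. (2016) and Nagaraj et al. (2019);
- comparing the iterate with an average of its past, as in the multipliers of Zames and Falb (1968) and Lessard et al. (2016);
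- shifting the iterate to absorb momentum, as in Ghadimi et al. (2015).

### 1.4. Contributions

In the setting above, with $0\le\beta\le\theta\le1$, the contributions are the following.

- Steps of order $1/L$ are stable when $\theta(\theta+\beta)$ exceeds $1/48$ by a fixed margin. This gives a convergence theorem for SAAG-I under its own sampling rule.
- On strongly convex problems, reshuffled SAGA needs $O((m+L/\mu)\log(1/\epsilon))$ gradients. This replaces the product of $m$ and $L/\mu$ in earlier bounds by their sum.
- For large $m$ and $\theta(\theta+\beta)\le1/61$, steps of at least $7.03/(mL)$ can diverge.
- For large $m$, SAGA can diverge at steps of order $1/(mL)$ if one order is repeated in every epoch.

## 2. Weighted Average Gradient Methods

Let $y_i$ be the stored gradient of mini-batch $i$. The methods have the common update

$$w_{t+1}=w_t-\alpha\Big[\theta\nabla f_{i_t}(w_t)-\beta y_{i_t}+\frac1m\sum_{j=1}^m y_j\Big].\tag{2}$$

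**Algorithm 1: Weighted average gradient with reshuffling**

> **Inputs:** step $\alpha$, weights $\theta,\beta$, number of epochs $n$.
> **Initialize:** $w^0$ and $y_1,\dots,y_m$.
> **For** $k=1,\dots,n$:
> 1. Set $w_0=w^{k-1}$ and draw a random order $(i_0,\dots,i_{m-1})$.
> 2. For $t=0,\dots,m-1$, apply (2) and then set $y_{i_t}=\nabla f_{i_t}(w_t)$.
> 3. Set $w^k=w_m$.

The three named methods are

$$\text{SAG: }\theta=\beta=\tfrac1m,\qquad \text{SAGA: }\theta=\beta=1,\qquad \text{SAAG-I: }\theta=1,\ \beta=\tfrac1m .$$

For SAAG-I we use the stored-gradient form, described in the text of Chauhan et al. (2017) and written out in Chauhan et al. (2019).

**Complexity Analysis.** An epoch costs $m$ mini-batch gradients. The mean of the table is updated incrementally, so no full gradient is needed.

## 3. Analysis

For the initial point and table, define

$$R=\|w^0-w^*\|^2+\alpha m\big(f(w^0)-f^*\big)+\alpha^2\Big\|\sum_i y_i\Big\|^2+\alpha^2\sum_i\|y_i-\nabla f_i(w^*)\|^2 .$$

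**Theorem 1.** *Fix $\delta>0$. There are constants $c,C>0$, depending only on $\delta$, with the following property. Suppose that the $f_i$ are convex and $L$-smooth, and that*

$$0\le\beta\le\theta\le1,\qquad \theta(\theta+\beta)\ge\tfrac1{48}+\delta,\qquad 0<\alpha\le c/L .$$

*(i) The average $\bar w$ of the $mn$ points at which Algorithm 1 evaluates gradients satisfies*

$$\mathbb E f(\bar w)-f^*\le C\Big[\frac{R}{\alpha mn}+(\theta-\beta)^2\alpha\sigma^2\Big].$$

*(ii) If $f$ is also $\mu$-strongly convex, then*

$$\mathbb E\|w^n-w^*\|^2\le C\big(1-c\min\{1,\alpha m\mu\}\big)^nR+C(\theta-\beta)^2\sigma^2\max\Big\{\frac\alpha\mu,\ \alpha^2m\Big\}.$$

The individual losses need not be strongly convex, and their gradients need not be bounded. Setting $\theta=\beta=1$ gives the next statement.

**Corollary 2.** *Let the $f_i$ be convex and $L$-smooth, and let $f$ be $\mu$-strongly convex. For an absolute constant $c$ and any $0<\epsilon\le R/2$, reshuffled SAGA with $\alpha=c/L$ reaches $\mathbb E\|w^n-w^*\|^2\le\epsilon$ after*

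$$O\Big(\big(m+\tfrac L\mu\big)\log\tfrac R\epsilon\Big)$$

*mini-batch gradient evaluations.*

Small weights fail even when all mini-batches are identical.

**Theorem 3.** *Let $T_0=\pi^4/(\pi^2+4)<7.03$. There is an absolute constant $m_0$ with the following property. Suppose that*

$$m\ge m_0,\qquad 0\le\beta\le\theta,\qquad \theta(\theta+\beta)\le\tfrac1{61},\qquad \alpha\ge\frac{T_0}{mL}.$$

*Run Algorithm 1 from $w^0\ne0$ and a zero table on the $L$-smooth scalar losses $f_i(w)=T_0w^2/(2\alpha m)$. Then the expected average of the iterates of epoch $k$ is unbounded in $k$.*

Corollary 2 also needs the order to be redrawn.

**Proposition 4.** *There are constants $T_1,m_1$ such that the following holds for $m\ge m_1$ and $\alpha\ge T_1/(mL)$. If SAGA uses the same order in every epoch, it has unbounded iterates on some $L$-smooth strongly convex scalar quadratic, for some initial point and table.*

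Theorem 1 is proved in Appendix A. Theorem 3 and Proposition 4 are proved in Appendix B.

## 4. Comparison of the Methods

Table 1 summarizes the worst-case behaviour on strongly convex problems. No numerical experiments are reported.

**Table 1: Behaviour under reshuffling for large $m$**

| Method | $\theta(\theta+\beta)$ | Stable step | Converges to |
|---|---|---|---|
| SAG | $2/m^2$ | order $1/(mL)$ | $w^*$ |
| SAGA | $2$ | order $1/L$ | $w^*$ |
| SAAG-I | $1+1/m$ | order $1/L$ | a neighbourhood of $w^*$ |

The following observations can be made.

(i) Moving from SAG to SAAG-I changes only the weight of the latest gradient. It enlarges the stable step by a factor of order $m$, which supports the intuition behind SAAG-I.

(ii) The transition is narrow. For $\theta=\beta$, Theorem 3 covers $\theta\le0.090$ and Theorem 1 covers $\theta\ge0.103$. For $\beta=0$, the corresponding values are $0.128$ and $0.145$.

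(iii) The neighbourhood cannot be removed when $\theta\ne\beta$ and $\sigma>0$. If the iterates converged to $w^*$, the updates for mini-batch $i$ would converge to $-\alpha(\theta-\beta)\nabla f_i(w^*)$. This is nonzero for some $i$.

## 5. Conclusion and Future Scope

Under random reshuffling, a sufficiently large constant weight on the latest gradient makes steps of order $1/L$ stable. SAGA and SAAG-I have enough weight, whereas SAG does not when $m$ is large.

Three questions remain open here. The range $1/61<\theta(\theta+\beta)\le1/48$ is not decided. The constant $c$ in the proof is very small, so the particular step $1/L$ is not certified. Finally, the analysis does not cover cyclic sweeps over several coordinate blocks.

## References

V. K. Chauhan, K. Dahiya and A. Sharma. Mini-batch block-coordinate based stochastic average adjusted gradient methods to solve big data problems. *ACML*, 2017.

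V. K. Chauhan, A. Sharma and K. Dahiya. SAAGs: Biased stochastic variance reduction methods for large-scale learning. *Applied Intelligence*, 2019.

A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.

M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

X. Huang, K. Yuan, X. Mao and W. Yin. An improved analysis and rates for variance reduction under without-replacement sampling orders. *NeurIPS*, 2021.

L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

Z. Liu. Random reshuffling dominates stochastic gradient descent. Preprint, 2026. Cited from memory and not used in the proofs.

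G. Malinovsky, A. Sailanbayev and P. Richtárik. Random reshuffling with variance reduction: New analysis and better rates. *UAI*, 2023.

K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

M. Morin and P. Giselsson. Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. arXiv:1903.09009, 2019.

D. Nagaraj, P. Jain and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. *ICML*, 2019.

M. Schmidt, N. Le Roux and F. Bach. Minimizing finite sums with the stochastic average gradient. *Math. Program.*, 2017.

O. Shamir. Without-replacement sampling for stochastic gradient methods. *NIPS*, 2016.

N. D. Vanli, M. Gürbüzbalaban and A. Ozdaglar. Global convergence rate of proximal incremental aggregated gradient methods. *SIAM J. Optim.*, 2018.

B. Ying, K. Yuan and A. H. Sayed. Variance-reduced stochastic learning under random reshuffling. *IEEE Trans. Signal Process.*, 2020.

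G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

## Appendix A. Proof of Theorem 1

Throughout, $c$ and $C$ denote positive constants that depend only on $\delta$ and may change between lines. The hypothesis implies $\theta>1/10$. Put $\varepsilon=\alpha L$ and assume $\varepsilon\le1$.

### A.1. Normalization

Translate so that $w^*=0$, and let $s_i=\nabla f_i(0)$, so that $\sum_i s_i=0$. Replace $f_i$ by $f_i-f_i(0)-\langle s_i,\cdot\rangle$ and $y_i$ by $y_i-s_i$. Then multiply $f_i$, $y_i$ and $s_i$ by $\alpha m$. Each $f_i$ is now $\varepsilon m$-smooth with minimum $f_i(0)=0$, and hence

$$\|\nabla f_i\|^2\le2\varepsilon m f_i .\tag{3}$$

The update becomes

$$w_{t+1}=w_t-\frac1m\Big[\theta\nabla f_{i_t}(w_t)-\beta y_{i_t}+(\theta-\beta)s_{i_t}+\frac1m\sum_jy_j\Big].$$

Fix one epoch and condition on everything before it. From now on, $y_i$ denotes the table at the start of this epoch and $G$ its mean. A superscript $+$ denotes a value at the end of the epoch. Define

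$$v_i=\frac{(\theta-\beta)s_i-\beta(y_i-G)}{\theta},\qquad b_i=-v_i-(y_i-G),\qquad \varphi_i=f_i+\langle v_i,\cdot\rangle .$$

The $v_i$ and the $b_i$ sum to zero, so the $\varphi_i$ have mean $f$. Put

$$\gamma_t=\nabla\varphi_{i_t}(w_t),\qquad \Gamma_t=\frac1m\sum_{j<t}\gamma_j,\qquad N_t=\frac1m\sum_{j<t}b_{i_j}.$$

Substitution gives

$$w_{t+1}=w_t-\frac{\theta\gamma_t+h_t}{m},\qquad h_t=\Big(1-\beta-\frac tm\Big)G+\Gamma_t+N_t,\qquad G^+=\Gamma_m .\tag{4}$$

For random sequences indexed by $t=0,\dots,m-1$, write $\langle\xi,\xi'\rangle_m=\frac1m\sum_t\mathbb E\langle\xi_t,\xi'_t\rangle$, with norm $\|\cdot\|_m$. Define

$$Y=\frac1{m^2}\sum_i\|y_i\|^2,\qquad S=\frac{(\theta-\beta)^2}{m^2}\sum_i\|s_i\|^2,\qquad \nu=Y+\mathbb EY^++S,\qquad D=\frac1m\sum_t\mathbb Ef(w_t).$$

Since $Y^+=m^{-2}\sum_t\|\nabla f_{i_t}(w_t)\|^2$, the Cauchy–Schwarz inequality gives

$$\|\gamma\|_m^2+\|h\|_m^2+\|G\|^2+\frac1m\sum_i\|b_i\|^2\le Cm\nu .\tag{5}$$

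For $j\ne k$ we have $\mathbb E\langle b_{i_j},b_{i_k}\rangle\le0$. Therefore

$$\mathbb EN_t=0,\qquad \mathbb E\|N_t\|^2\le C\nu .\tag{6}$$

Finally, $w_j$ depends only on $i_0,\dots,i_{j-1}$. It follows that

$$(w_j,i_t)\ \text{and}\ (w_j,i_j)\ \text{have the same law whenever } j\le t .\tag{7}$$

### A.2. The bias caused by reshuffling

**Lemma 5.** *For both $\psi_i=\varphi_i$ and $\psi_i=f_i$,*

$$\frac1m\sum_t\big|\mathbb E\psi_{i_t}(w_t)-\mathbb Ef(w_t)\big|\le C\nu .$$

*Proof.* Fix $j<t$, and let primes denote the run in which $i_j$ and $i_t$ are exchanged. Put

$$\Delta_k=w'_k-w_k,\qquad P_k=h'_k-h_k,\qquad W_k=\Delta_k+\theta P_k .$$

For $j<k<t$, both runs use the same mini-batch at step $k$. By (4),

$$\Delta_{k+1}=\Big[\Delta_k-\frac\theta m(\gamma'_k-\gamma_k)\Big]-\frac{P_k}m,\qquad W_{k+1}=W_k-\frac{P_k}m .$$

A gradient step of length $\theta/m$ on a convex $\varepsilon m$-smooth function is nonexpansive. Thus the bracket has norm at most $\|\Delta_k\|$. Also $\|P_k\|\le(\|\Delta_k\|+\|W_k\|)/\theta$. Hence $\|\Delta_k\|+\|W_k\|$ grows by a factor of at most $1+2/(\theta m)$ per step. Its initial values are given by

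$$\Delta_{j+1}=-\frac\theta m(\gamma'_j-\gamma_j),\qquad W_{j+1}=\frac\theta m(b_{i_t}-b_{i_j}).$$

Write $\Delta^{j,t}$ for the resulting difference $w'_t-w_t$. We obtain

$$\|\Delta^{j,t}\|\le\frac{e^{2/\theta}}m\big(\|\gamma'_j-\gamma_j\|+\|b_{i_t}-b_{i_j}\|\big).$$

The vectors $\gamma'_j$ and $\gamma_j$ have the same law, so (5) gives

$$\frac1m\sum_{j<t}\mathbb E\|\Delta^{j,t}\|^2\le\frac{C\nu}m .\tag{8}$$

Now expand $f(w_t)=\frac1m\sum_j\psi_{i_j}(w_t)$. By (7), each term with $j\ge t$ has the same expectation as $\psi_{i_t}(w_t)$. For $j<t$, exchanging the two positions preserves the law of the order. Therefore

$$\mathbb Ef(w_t)-\mathbb E\psi_{i_t}(w_t)=\frac1m\sum_{j<t}\mathbb E\big[\psi_{i_t}(w_t+\Delta^{j,t})-\psi_{i_t}(w_t)\big].$$

By smoothness and Young's inequality, each bracket has absolute value at most

$$\frac{\|\nabla\psi_{i_t}(w_t)\|^2}{2m}+m\|\Delta^{j,t}\|^2 .$$

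Average over $t$, and apply (8), (5) and the definition of $Y^+$. ∎

Write $F_t=\mathbb E\varphi_{i_t}(w_t)$. Lemma 5 and (3) also give

$$\mathbb EY^+\le2\varepsilon(D+C\nu).\tag{9}$$

### A.3. The latest gradient damps the table

We introduce an auxiliary point $u$, known at the start of the epoch and used only in the analysis. For a constant $K\ge1$, put $\rho_t=K(1+t/m)$ and

$$u_0=u,\qquad u_{t+1}=\frac{u_t+(\rho_t/m)w_t}{1+\rho_t/m},\qquad u^+=u_m .$$

Then $u^+$ is a convex combination of $u,w_0,\dots,w_{m-1}$ with deterministic weights. The weight of $u$ is at most $1/2$, and each other weight is at most $2K/m$. Since $f\ge0$,

$$\mathbb Ef(u^+)\le\tfrac12f(u)+2KD .\tag{10}$$

Define

$$Q=\|G\|^2+\mathbb E\|G^+\|^2+\|h\|_m^2+\|w_0-u\|^2 .$$

**Lemma 6.** *There are $K$, depending only on $\delta$, and $\Lambda\in[c,C]$ such that*

$$\Psi=f(u)+\frac{3K}{4\theta}\|w_0-u\|^2+\Lambda\|G\|^2$$

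*satisfies $\mathbb E\Psi^+\le\Psi-cQ+C\nu$.*

*Proof.* Until $K$ is fixed in Step 4, the constants $C$ do not depend on it.

*Step 1: convexity.* Let $V_0=f(u)$ and $V_{t+1}=\big(V_t+(\rho_t/m)F_t\big)/(1+\rho_t/m)$. Convexity and (7) give $\mathbb E\varphi_{i_t}(u_{t+1})\le V_{t+1}$. Put

$$a_t=w_t-u_t,\qquad \bar a_t=w_t-u_{t+1}.$$

The gradient inequality for $\varphi_{i_t}$ yields

$$V_{t+1}-V_t=\frac{\rho_t}m(F_t-V_{t+1})\le\frac{\rho_t}m\,\mathbb E\langle\gamma_t,\bar a_t\rangle .$$

Define $\zeta_t$ by $\theta\zeta_t=-\rho_t\bar a_t-h_t$. We have

$$a_t=\Big(1+\frac{\rho_t}m\Big)\bar a_t,\qquad a_{t+1}=\bar a_t-\frac{\theta\gamma_t+h_t}m .\tag{11}$$

Expand $\|a_{t+1}\|^2$ and use $\|a_t\|^2\ge(1+2\rho_t/m)\|\bar a_t\|^2$. This gives

$$\theta(V_{t+1}-V_t)+\frac{\rho_t}2\mathbb E\big(\|a_{t+1}\|^2-\|a_t\|^2\big)\le-\frac\theta m\mathbb E\langle\zeta_t,\theta\zeta_t+h_t\rangle+\frac{\rho_t}{2m^2}\mathbb E\|\theta\gamma_t+h_t\|^2 .$$

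Let $\hat a=(a_1,\dots,a_m)$. Summing over $t$, with summation by parts and (5), gives

$$V_m-V_0+\frac K\theta\mathbb E\|a_m\|^2-\frac K{2\theta}\|a_0\|^2\le-\langle\zeta,\theta\zeta+h\rangle_m+CK\big(\|\hat a\|_m^2+\nu\big).\tag{12}$$

*Step 2: expressing the table through $\zeta$.* Let $Z_t=\frac1m\sum_{j<t}\zeta_j$. By (11), $a_{t+1}-a_t=\theta(\zeta_t-\gamma_t)/m$, so

$$\Gamma_t=Z_t+\frac{a_0-a_t}\theta .\tag{13}$$

The numbers $d_t=\frac12-\frac{2t+1}{2m}$ have mean zero and mean square at most $1/12$. By (4) and (13),

$$h_t=Z_{t+1}+\Big(\frac12-\beta+d_t\Big)G+r_t,\qquad r_t=\frac{a_0-a_{t+1}}\theta-\frac{\gamma_t}m+N_t+\frac G{2m}.$$

Equations (5), (6) and (11) now imply

$$\|r\|_m\le C\big(\|a_0\|+\|\hat a\|_m+\sqrt\nu\big),\qquad \|h\|_m\le\|\zeta\|_m+\|G\|+\|r\|_m,$$

$$\|\hat a\|_m\le\frac{\|\theta\zeta+h\|_m}K+C\sqrt\nu .$$

Put $X^2=\|\zeta\|_m^2+\|G\|^2$. For sufficiently large $K$, these three inequalities give

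$$\|\hat a\|_m\le\frac CK\big(X+\|a_0\|\big)+C\sqrt\nu,\qquad \|r\|_m\le C\Big(\frac XK+\|a_0\|+\sqrt\nu\Big).\tag{14}$$

*Step 3: the weight condition.* Let $\chi=|\frac12-\beta|$ and $\zeta^\circ_t=\zeta_t-Z_m$. Then

$$\|\zeta\|_m^2=\mathbb E\|Z_m\|^2+\|\zeta^\circ\|_m^2,\qquad \frac1m\sum_t\langle\zeta_t,Z_{t+1}\rangle\ge\frac12\|Z_m\|^2 .$$

Since the $d_t$ have mean zero,

$$\langle\zeta,\theta\zeta+h-r\rangle_m\ge\theta\|\zeta\|_m^2+\frac12\mathbb E\|Z_m\|^2-\frac\chi2\big(\mathbb E\|Z_m\|^2+\|G\|^2\big)-\frac{\|\zeta^\circ\|_m\|G\|}{\sqrt{12}} .$$

Consider the number $\theta+\frac12-\chi-\frac1{48\theta}$. If $\beta\le\frac12$, it is at least $\delta$ by hypothesis. If $\beta>\frac12$, then $\theta>\frac12$ and it is at least $\frac{11}{24}$. We can therefore choose $\eta\in(0,\frac1{20})$, depending only on $\delta$, such that $\theta'=\theta-\eta$ satisfies

$$\theta'+\frac12-\chi-\frac1{48\theta'}\ge2\eta .$$

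Set $\Lambda=\frac\chi2+\frac1{48\theta'}+\eta$, and use

$$\frac{\|\zeta^\circ\|_m\|G\|}{\sqrt{12}}\le\theta'\|\zeta^\circ\|_m^2+\frac{\|G\|^2}{48\theta'} .$$

The result is

$$\langle\zeta,\theta\zeta+h-r\rangle_m\ge\eta\|\zeta\|_m^2+(\Lambda+\eta)\mathbb E\|Z_m\|^2-(\Lambda-\eta)\|G\|^2 .\tag{15}$$

*Step 4: combining the estimates.* By (13) and $G^+=\Gamma_m$,

$$\Lambda\|G^+\|^2\le(\Lambda+\eta)\|Z_m\|^2+C\big(\|a_0\|^2+\|a_m\|^2\big).$$

Insert this and (15) into (12). Bound $|\langle\zeta,r\rangle_m|$ by $\frac\eta2\|\zeta\|_m^2+C\|r\|_m^2$, and apply (14). We obtain

$$
\begin{aligned}
&V_m-V_0+\frac{3K}{4\theta}\big(\mathbb E\|a_m\|^2-\|a_0\|^2\big)+\Lambda\big(\mathbb E\|G^+\|^2-\|G\|^2\big)\\
&\qquad\le-\Big(\frac\eta2-\frac CK\Big)X^2-\Big(\frac K{4\theta}-C\Big)\big(\|a_0\|^2+\mathbb E\|a_m\|^2\big)+CK\nu .
\end{aligned}
$$

Fix $K$ so large that both coefficients in parentheses are at least $\eta/4$. Convexity and Lemma 5 give $\mathbb Ef(u^+)\le V_m+C\nu$. Step 2 gives

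$$Q\le C\big(X^2+\|a_0\|^2+\mathbb E\|a_m\|^2+\nu\big).$$

These facts prove the lemma. ∎

### A.4. Distance to the solution

Let $\tau=\frac12-\beta+\frac1{2m}$ and $z=w_0-\tau G$. Note that $|\tau|\le1$.

**Lemma 7.** $\ \mathbb E\|z^+\|^2\le\|z\|^2-D+C(Q+\nu)$.

*Proof.* Put $H_t=\frac1m\sum_{j<t}h_j$. By (4) and (6),

$$w_t-w_0=-\theta\Gamma_t-H_t,\qquad \mathbb E\|H_t\|^2\le Q,\qquad \frac1m\sum_{t=0}^m\mathbb E\|\Gamma_t\|^2\le C(Q+\nu).\tag{16}$$

In particular, $\mathbb E\|z^+-z\|^2\le CQ$. Summing (4) also gives

$$z^+-z=-\frac1m\sum_t\lambda_t\gamma_t-\frac1m\sum_tN_t,\qquad \lambda_t=\theta+\tau+\frac{m-1-t}m .$$

For $0\le t<m$, the $\lambda_t$ are decreasing and lie in $[\frac12,3]$. Since $\mathbb EN_t=0$,

$$\mathbb E\|z^+\|^2-\|z\|^2\le-\frac2m\sum_t\lambda_t\mathbb E\langle\gamma_t,w_t\rangle+\frac2m\sum_t\lambda_t\mathbb E\langle\gamma_t,w_t-z\rangle+CQ .$$

Convexity and $\varphi_i(0)=0$ give $\mathbb E\langle\gamma_t,w_t\rangle\ge F_t$. By Lemma 5, the first term is at most $-D+C\nu$.

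In the second term, substitute $w_t-z=-\theta\Gamma_t+(\tau G-H_t)$. The first part contributes the expectation of

$$-\theta\sum_t\lambda_t\big(\|\Gamma_{t+1}\|^2-\|\Gamma_t\|^2\big)+\frac\theta{m^2}\sum_t\lambda_t\|\gamma_t\|^2 .$$

The first sum is nonnegative because the $\lambda_t$ are positive and decreasing, and $\Gamma_0=0$. By (5), this contribution is at most $C\nu$.

For the other part, let $q_t=\lambda_t(\tau G-H_t)$ for $0\le t\le m$. Summation by parts gives

$$\frac1m\sum_t\langle\gamma_t,q_t\rangle=\langle\Gamma_m,q_m\rangle+\frac1m\sum_t\big\langle\Gamma_{t+1},\ \lambda_th_t+\tau G-H_{t+1}\big\rangle .$$

By (16) and Cauchy–Schwarz, its expectation is at most $C(Q+\nu)$. ∎

### A.5. Completion of the proof

For a sufficiently large constant $A$, Lemmas 6 and 7 and (10) show that

$$\Phi_1=\|z\|^2+A\Psi+\frac{f(u)}{4K}$$

satisfies

$$\mathbb E\Phi_1^+\le\Phi_1-\frac D2-Q-\frac{f(u)}{8K}+C_1\nu .$$

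Here $C_1$ depends only on $\delta$. Let $\Phi=\Phi_1+(C_1+2)Y$. Since $\mathbb EY^+-Y=2\mathbb EY^+-\nu+S$,

$$\mathbb E\Phi^+\le\Phi-\frac D2-Q-\frac{f(u)}{8K}-2\nu+(C_1+2)\big(2\mathbb EY^++S\big).$$

Apply (9). If $\varepsilon$ is below a constant depending only on $\delta$, then

$$\mathbb E\Phi^+\le\Phi-c\big(D+Q+f(u)+\nu\big)+CS .\tag{17}$$

In the first epoch take $u=w^0$, and afterwards use the preceding $u^+$. In the original units, the initial value of $\Phi$ is at most $CR$, and

$$S=(\theta-\beta)^2\alpha^2m\sigma^2 .$$

Also, $D$ is $\alpha m$ times the expected average suboptimality during the epoch. Sum (17) over the epochs and use $\Phi\ge0$ and Jensen's inequality. This proves (i).

For (ii), the normalized objective is $\alpha m\mu$-strongly convex. By (16),

$$\|w_0\|^2\le2\|w\|_m^2+2\|w-w_0\|_m^2\le\frac{4D}{\alpha m\mu}+C(Q+\nu).$$

Consequently,

$$\Phi\le\frac{C\big(D+Q+f(u)+\nu\big)}{\min\{1,\alpha m\mu\}},$$

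and (17) yields

$$\mathbb E\Phi^+\le\big(1-c\min\{1,\alpha m\mu\}\big)\Phi+CS .$$

Iterating this inequality and using $\|w_0\|^2\le C\Phi$ proves (ii). ∎

## Appendix B. Proofs of the Divergence Results

### B.1. Proof of Theorem 3

Write $T=T_0$ and multiply gradients by $\alpha m$, so that $\nabla f_i(w)=Tw$. Let $G$ be the table mean at the start of an epoch. Let $h_t$ be the table mean before step $t$, minus $\beta G$.

Given the start of the epoch, the stored entry $y_{i_t}$ has mean $G$. Thus $\xi_t=\mathbb E(w_t,h_t)^\top$ satisfies

$$\xi_{t+1}=\Big(I+\frac Am\Big)\xi_t-\frac Gme_2,\qquad A=\begin{pmatrix}-\theta T&-1\\T&0\end{pmatrix}.$$

Here $e_2=(0,1)^\top$, $h_0=(1-\beta)G$ and $h_m=G^+-\beta G$. One epoch therefore multiplies the expectation of $(w,G)^\top$ by

$$M_m=E_m+(I-E_m)(\beta I+A^{-1})e_2e_2^\top,\qquad E_m=(I+A/m)^m .$$

As $m\to\infty$, this converges uniformly over the compact set of allowed weights to the matrix $M$ obtained by replacing $E_m$ with $E=e^A$.

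The eigenvalues of $A$ are $-\theta T/2\pm\mathrm i\omega_0$, where $\omega_0^2=T-\theta^2T^2/4\in(0,\pi^2)$. Hence

$$\det(I+E)>0,\qquad M_{21}=Te^{-\theta T/2}\,\frac{\sin\omega_0}{\omega_0}>0 .$$

The formula for the determinant of a rank-one perturbation gives

$$\frac{\det(I+M)}{\det(I+E)}=1-e_2^\top\tanh(A/2)\,(\beta I+A^{-1})e_2 .$$

Use the expansion $\tanh(A/2)=\sum_\omega4A(A^2+\omega^2I)^{-1}$, summed over $\omega=\pi,3\pi,5\pi,\dots$. Direct inversion gives

$$e_2^\top(I+\beta A)(A^2+\omega^2I)^{-1}e_2=-\frac{T-\omega^2+\theta(\beta-\theta)T^2}{(T-\omega^2)^2+\theta^2T^2\omega^2}.$$

Put $r_\omega=1-\omega^2/T$. Since $\sum_\omega4/\omega^2=\frac12$, we obtain

$$\frac{\det(I+M)}{\det(I+E)}=\frac12+\sum_\omega\frac4{\omega^2}\cdot\frac{r_\omega+\beta\theta\omega^2}{r_\omega^2+\theta^2\omega^2}.\tag{18}$$

Every term of this series is negative, because $\pi^2/T=1+4/\pi^2$ and $\beta\theta\pi^2<4/\pi^2$. Moreover, $r_\pi=-4/\pi^2$. The first term is therefore less than $-\frac12$ exactly when

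$$\pi^2\theta^2+8\beta\theta<\frac{16}{\pi^4}.$$

This inequality holds because

$$\pi^2\theta^2+8\beta\theta\le\frac{\pi^2}{61}<0.162<\frac{16}{\pi^4}.$$

Thus $\det(I+M)<0$. By compactness, there is an absolute $m_0$ such that $\det(I+M_m)<0$ and $(M_m)_{21}>0$ for all $m\ge m_0$. The eigenvalues of $M_m$ are then real, with $\lambda_1<-1<\lambda_2$. Starting from $(w^0,0)$, the table mean after $k$ epochs has expectation

$$w^0\,(M_m)_{21}\,\frac{\lambda_1^k-\lambda_2^k}{\lambda_1-\lambda_2}.$$

Its absolute value grows geometrically along odd $k$. The table mean equals $T$ times the average of the iterates of epoch $k$, which proves the theorem. ∎

### B.2. Proof of Proposition 4

Take $f_i(w)=Tw^2/(2\alpha m)$, and number the iterates consecutively across epochs. With a fixed order, SAGA becomes

$$w_{t+1}=w_t-\frac Tm\Big[w_t-w_{t-m}+\frac1m\sum_{j=1}^mw_{t-j}\Big].$$

For $s\ne0$ with $\operatorname{Re}s>0$, the sequence $w_t=(1+s/m)^t$ solves this recursion if

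$$\frac{s^2}T+\big(1-(1+s/m)^{-m}\big)(1+s)=0 .\tag{19}$$

As $m\to\infty$, the left side converges locally uniformly to $s^2/T+(1-e^{-s})(1+s)$. At $1/T=0$, this function has a simple zero at $2\pi\mathrm i$. By the implicit function theorem, it has a zero

$$s=2\pi\mathrm i+\frac{4\pi^2}{T(1+2\pi\mathrm i)}+O(T^{-2}).$$

Fix $T=T_1$ so large that this zero has positive real part. By Hurwitz's theorem, (19) has a root with positive real part for all sufficiently large $m$. For that root, $|1+s/m|>1$. The real part of $(1+s/m)^t$ is then an unbounded real solution, and its values at $t=-m,\dots,0$ specify the initial table and point. The losses are $L$-smooth whenever $\alpha\ge T_1/(mL)$. ∎
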